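# The Cost of Exact Barrier Crossing with Rough Reaction Co-ordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel splitting can be freed of discretisation bias by refining an $\varepsilon$-strong approximation of each sample path until it is certain which of two levels of a reaction co-ordinate was reached first. We ask how regular the reaction co-ordinate must be for this to have finite expected cost, when nothing is assumed about its level sets. For Hölder exponent $s\in(0,2]$ in dimension $d\ge3$, we give a refinement rule whose cost, at almost every pair of levels, has finite moments of all orders below $d^2s/(2(d-2)(d-s))$. We show that this exponent is optimal. In particular, Lipschitz continuity suffices if and only if $d\le5$, while a Lipschitz gradient suffices in every dimension. Below the threshold, no exact method with the same access to the reaction co-ordinate can guarantee finite expected cost. We also find the thresholds for unbiased estimation with finite variance, and for reaction co-ordinates which can only be evaluated pointwise.

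## 1 Introduction

Many rare events consist of a Markov process $X$ in $\mathbb R^d$ reaching a set $B$ before a set $A$. These sets are usually described by a *reaction co-ordinate* $\xi:\mathbb R^d\to\mathbb R$, as $A=\{\xi\le a\}$ and $B=\{\xi\ge b\}$. *Multilevel splitting* (MLS) estimates the probability of the event by replicating the trajectories which reach intermediate levels of $\xi$.

Hodgson et al. (2022) showed how to implement MLS for diffusions without bias. They use *$\varepsilon$-strong simulation* to enclose each path in a chain of cubes, compute the extrema of $\xi$ on every cube, and refine the chain until the order of the crossings is certain. Their reaction co-ordinate is a general continuous function. They do not analyse the number of refinements, and they identify the need for exact extrema as a strong assumption. This suggests a question: for which reaction co-ordinates is exactness affordable, and how much do the extrema help?

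Termination alone does not give finite expected cost. Uniform refinement of a Brownian path uses $2^n$ segments for accuracy $2^{-n/2}$, which is too slow (see Beskos et al. 2012, Sects. 3.2 and 6.2). The $\varepsilon$-strong sampler of Blanchet and Zhang (2020) has infinite expected cost. Blanchet et al. (2026) have recently achieved finite expected cost for the values of a diffusion at finitely many times, but these values do not determine crossings. Pollock et al. (2016) decide the crossing of several irregular barriers by local refinement, in almost surely finite time. We know of no moment bounds for a general reaction co-ordinate.

The closest analysis is that of Binder and Braverman (2012), who study the approximate *walk on spheres* algorithm. They show that it needs order $\varepsilon^{-(2-4/d)}$ steps to come within $\varepsilon$ of a worst-case boundary, and we borrow their device of balancing an occupation bound against a hitting bound. Refining a sample only while its outcome is in doubt is the *selective refinement* of Elfverson et al. (2016); see also Haji-Ali et al. (2022). In that work the cost of a given accuracy is an assumption, whereas here it has to be found.

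Since a single level set of a smooth function can be any closed set, it is natural to ask about almost every level. By the theorem of Sard (1942), almost every level set of a $C^d$ function is a hypersurface. This fails for less regular functions (Whitney 1935), and reaction co-ordinates built from minima, distances or rectified neural networks are typically only Lipschitz.

This paper will show that two derivatives are always enough, and will determine how many are needed. For Hölder exponent $s\in(0,2]$, put

$$
\gamma_{\rm ext}=\frac{d^2s}{2(d-2)(d-s)},\qquad \gamma_{\rm pt}=\frac{ds}{2(d-s)},\tag{1}
$$

where a zero denominator gives $+\infty$. Write $\gamma=\gamma_{\rm ext}$ when extrema over cubes are available, and $\gamma=\gamma_{\rm pt}$ when only pointwise evaluations are. If $\gamma>1$, the crossing can be decided at finite expected cost at almost every pair of levels. If $\gamma>1/2$, there is an unbiased estimator with finite variance and finite expected cost. For $d\ge3$, no algorithm can improve either threshold. Table 1 lists the critical values of $s$.

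**Table 1** Critical Hölder exponents for finite expected cost

| Task and access | General $d$ | $3$ | $4$ | $5$ | $6$ | $d\to\infty$ |
|---|---|---|---|---|---|---|
| Exact indicator, extrema | $\frac{2d(d-2)}{d^2+2d-4}$ | 6/11 | 4/5 | 30/31 | 12/11 | 2 |
| Exact indicator, pointwise | $\frac{2d}{d+2}$ | 6/5 | 4/3 | 10/7 | 3/2 | 2 |
| Finite variance, extrema | $\frac{d(d-2)}{d^2+d-2}$ | 3/10 | 4/9 | 15/28 | 3/5 | 1 |
| Finite variance, pointwise | $\frac{d}{d+1}$ | 3/4 | 4/5 | 5/6 | 6/7 | 1 |

In Sect. 2 we set out the assumptions and the measure of cost. In Sect. 3 we give the algorithm, bound its cost and apply it to MLS. In Sect. 4 we construct the examples which establish optimality. Sect. 5 discusses what remains open.

## 2 Background

This section describes the splitting problem and the two sources of information available to an algorithm: the simulator of $X$ and the evaluator of $\xi$. Throughout, $\|\cdot\|$ is the supremum norm, and a *cube* of radius $r$ is a set $Q(x,r)=\{y:\|y-x\|\le r\}$. We take $d\ge2$, since a scalar problem can be given an extra independent Brownian component.

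### 2.1 Multilevel Splitting

Let $\tau_z^+$ and $\tau_z^-$ be the first times at which $\xi(X)\ge z$ and $\xi(X)\le z$ respectively. For $a<b$, the target is

$$p(a,b)=\mathbb P(\tau_b^+<\tau_a^-).$$

Given levels $a<z_1<\dots<z_m=b$, MLS starts $N_0$ particles. At stage $i$ it retains the $N_i$ particles for which $\tau^+_{z_i}<\tau^-_a$ and, if $i<m$, replaces each by a fixed number $R_i$ of copies. It returns $\hat p=N_m/(N_0\prod_{i<m}R_i)$.

We make two assumptions about the process.

**(A1)** $X$ is a continuous, time-homogeneous strong Markov process with $X(0)=x_0$. For some $K$ and all $t\le1$, its transition density satisfies

$$K^{-1}t^{-d/2}e^{-K\|x-y\|^2/t}\le p_t(x,y)\le Kt^{-d/2}e^{-\|x-y\|^2/(Kt)}.$$

**(A2)** All levels lie in a bounded open interval $J$, and the exit time $\sigma_J$ of $\xi(X)$ from $J$ has finite moments of all orders.

The first holds, for example, for Brownian motion with a bounded drift (Aronson 1968). The second then holds whenever $\xi^{-1}(J)$ is bounded.

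### 2.2 $\varepsilon$-strong Simulation

A *dyadic interval of generation* $k\ge0$ is an interval $I=[i2^{-k},(i+1)2^{-k}]$ with $i\ge0$ an integer.

**(A3)** Each dyadic interval $I$ has a random cube $Q(c_I,\varepsilon_I)\supset X(I)$, which the simulator reveals on request. For all $\delta>0$ and $q\ge1$,

$$\sup_I\mathbb E\big[(\varepsilon_I|I|^{\delta-1/2})^q\big]<\infty.$$

The path and cubes over $[n,n+1]$ are generated from $X(n)$ and fresh randomness, and $X(n+1)$ is available exactly.

The construction of Beskos et al. (2012), applied to each component of a Brownian motion, has these properties. Its bounds differ from the true extrema on $I$ by at most $|I|^{1/2}$. More generally, under (A1), suitable cubes are obtained by running any $\varepsilon$-strong algorithm at tolerance $|I|^{1/2}$.

### 2.3 Access to the Reaction Co-ordinate

For $s\in(0,2]$, write $\xi\in\mathcal C^s$ if there is $H>0$ such that

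$$|\xi(x)-\xi(y)-g(y)\cdot(x-y)|\le H\|x-y\|^s\quad\text{for all }x,y.\tag{2}$$

Here $g=0$ if $s\le1$, while $g=\nabla\xi$ is assumed bounded if $s>1$. Thus $s=1$ means that $\xi$ is Lipschitz, and $s=2$ that its gradient is.

We consider two kinds of query. Each gives bounds $\underline\xi\le\xi\le\overline\xi$ on a cube $Q(c,r)$.

1. An *extremal* query returns the minimum and maximum of $\xi$ on the cube. This is the assumption of Hodgson et al. (2022).
2. A *pointwise* query returns $\xi(c)$ and $g(c)$. With $s$ and $H$ known, we use the bounds $\xi(c)\mp(r\|g(c)\|_1+Hr^s)$. By (2), these are within $2Hr^s$ of the extrema.

The *cost* of an algorithm is its number of queries. Our algorithms request one cube from the simulator per query, so the cost also bounds the number of requests.

## 3 Exact Simulation at Almost Every Level

In this section we assume (A1)–(A3) and $\xi\in\mathcal C^s$, and fix one kind of query. We first solve a relaxed crossing problem, in which the levels have some slack, and then reduce the slack until the answer is certain. The slack is measured in values of $\xi$, so the spatial resolution adapts to the local shape of the barrier.

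### 3.1 Crossing a Barrier with Slack

Let $l<u$ and $\eta>0$, with $[l-\eta,u+\eta]\subset J$. For a dyadic interval $I$, let $\underline\xi_I$ and $\overline\xi_I$ be the bounds obtained by querying the doubled cube $D_I=Q(c_I,2\varepsilon_I)$.

---

**Algorithm 1** Sweep$(l,u,\eta)$

1. Initialise a list with $[0,1],[1,2],\dots$.
2. Query the first interval $I$ in the list.

   (a) If $\underline\xi_I\ge u$, return *up*. If $\overline\xi_I\le l$, return *down*.

   (b) Otherwise, if $l-\eta<\underline\xi_I$ and $\overline\xi_I<u+\eta$, *accept* $I$ and delete it.

   (c) Otherwise, *bisect* $I$, replacing it by its two halves in time order.
3. Return to Step 2.

---

A bisected interval has $\overline\xi_I-\underline\xi_I>\eta$. By (A3) and the Borel–Cantelli lemma, a bounded time interval contains only finitely many of these. No interval containing $\sigma_J$ can be accepted, so the sweep terminates almost surely. When $I$ is queried, all earlier times are covered by accepted intervals. Hence

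$$\textit{up}\ \Longrightarrow\ \tau_u^+<\tau^-_{l-\eta},\qquad \textit{down}\ \Longrightarrow\ \tau_l^-<\tau^+_{u+\eta}.\tag{3}$$

Two lemmas will be used to count the bisections. Put $\kappa=d-2$ if $d\ge3$, and let $\kappa\in(0,1)$ be arbitrary if $d=2$.

**Lemma 1** *Let $h=2^{-k}$, $\sqrt h\le r\le1$ and $L\in\mathbb N$. Let $V$ be a Borel set, and $\Gamma$ a closed set with hitting time $\tau_\Gamma$. Put*

$$Z=\#\{0\le i<L/h:\ ih<\tau_\Gamma,\ X(ih)\in V\},\qquad\mu=\sup_x\mathbb E_xZ.$$

*Then $\mathbb EZ^q\le q!\,\mu^q$ for all $q\in\mathbb N$. Moreover, with $C=C(d,K,\kappa)$:*

*(i) $\mu\le CL\big(1+(k+1)\operatorname{vol}(V)^{2/d}/h\big)$.*

*(ii) Let $0<w\le r$. If $\Gamma\cap Q(x,2r)$ contains a cube of radius $w$ for every $x\in V$, then $\mu\le C(r^2/h)(r/w)^\kappa$.*

**Proof** The moment bound is Kac's argument: expand $Z^q$, order the indices and apply the Markov property at each in turn.

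For (i), write $v=\operatorname{vol}(V)$. From any starting point, the expected count in one unit of time is at most

$$1+\sum_{i=1}^{1/h}\min\{1,Kv(ih)^{-d/2}\}\le1+(Kv)^{2/d}\sum_{i=1}^{1/h}\frac1{ih}.$$

For (ii), fix $x\in V$ and consider the time spent in the corresponding small cube during $[0,r^2]$. From $x$, its expectation is at least $cr^2(w/r)^d$. From any starting point, its expectation is at most

$$\int_0^{r^2}\min\{1,Cw^dt^{-d/2}\}\,dt\le Cr^2(w/r)^{d-\kappa}.$$

The strong Markov property therefore gives $\mathbb P_x(\tau_\Gamma\le r^2)\ge c(w/r)^\kappa$. At most $r^2/h+1$ indices satisfy $ih<\tau_\Gamma\le ih+r^2$. Summing over $i$ gives $c(w/r)^\kappa\mu\le r^2/h+1$. □

**Lemma 2** *For every $y$ and $r>0$, at least one of the following holds.*

*(Steep) $Q(y,r)$ contains a cube of radius $r/4$ on which $\xi\ge\xi(y)+2Hr^s$.*

*(Flat) $|\xi-\xi(y)|\le13Hr^s$ on $Q(y,r)$.*

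**Proof** If $r\|g(y)\|_1\ge12Hr^s$, take the cube centred at $y+\frac r2\operatorname{sgn}g(y)$. On it $g(y)\cdot(x-y)\ge3Hr^s$, so (2) gives the first alternative. Otherwise (2) gives the second. □

### 3.2 Crossing a Two-sided Barrier Exactly

Fix $a<b$ in $J$. Choose $0<\eta_0\le\min\{1,(b-a)/2\}$ with $[a-\eta_0,b+\eta_0]\subset J$. Each round of the next algorithm makes one attempt to certify each outcome, always on the same sample path.

---

**Algorithm 2** Exact crossing$(a,b)$

For $j=1,2,\dots$, with $\eta=2^{-j}\eta_0$:

1. If Sweep$(a+\eta,b,\eta)$ gives *up*, return $1$.
2. If Sweep$(a,b-\eta,\eta)$ gives *down*, return $0$.

---

With extremal queries, the algorithm needs to know neither $s$ nor $H$.

We now describe the levels at which it is efficient. Let $\xi_n^+(x)$ and $\xi_n^-(x)$ be the maximum and minimum of $\xi$ on $Q(x,2^{-n/2})$. For a function $f$, let $\nu_f$ be the image under $f$ of the finite measure $(1+\|x-x_0\|)^{-d-1}dx$. Put

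$$\nu=\nu_\xi+\sum_{n\ge0}(n+1)^{-2}\big(\nu_{\xi_n^+}+\nu_{\xi_n^-}\big).$$

Call $(a,b)$ *good* if, as $\lambda\downarrow0$,

$$p(a-\lambda,b-\lambda)-p(a+\lambda,b+\lambda)=O(\lambda),\tag{4}$$

$$\nu([z-\lambda,z+\lambda])=O(\lambda)\quad\text{for }z=a,b.\tag{5}$$

The function $t\mapsto p(a+t,b+t)$ is monotone, and $\nu$ is finite. By Lebesgue's differentiation theorem and Fubini's theorem, almost every pair is good.

**Proposition 1** *At every good pair $(a,b)$, Algorithm 2 terminates almost surely and returns the indicator of $\{\tau_b^+<\tau_a^-\}$. Its cost $N$ satisfies*

$$\mathbb P(N>n)=O(n^{-\gamma'})\quad\text{for every }\gamma'<\gamma.$$

**Proof** By (3), any value returned is correct. Let $E_t=\{\tau^+_{b+t}<\tau^-_{a+t}\}$, which decreases in $t$. If the round with slack $\eta$ is inconclusive, (3) shows that $E_{-\eta}\setminus E_\eta$ occurs. Hence (4) gives

$$\mathbb P(\text{more than }j\text{ rounds are needed})=O(2^{-j}).\tag{6}$$

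Fix $\delta\in(0,1)$ and let $L=2^{\lceil\delta j\rceil}$. Write $f\lesssim f'$ if $f\le L^Cf'$ for all large $j$, with $C$ depending only on $d$ and $s$. In particular $j\lesssim1$. We show that, outside an event of probability $O(2^{-j})$, the first $j$ rounds cost $\lesssim2^{j/\gamma}$. Since $\delta$ is arbitrary, this and (6) prove the proposition.

*Localisation.* Let $k_*=\lceil4j/(s\wedge1)\rceil$. Consider the event that $\sigma_J<L$, and that $4\varepsilon_I\le L|I|^{1/2}$ for every dyadic $I\subset[0,L]$ of generation at most $k_*$. There are at most $L2^{k_*+1}$ such intervals. By (A2), and by (A3) with a sufficiently small exponent, each condition fails with probability $O(L^{-q})$ for every $q$, uniformly in $I$. We may therefore work on this event.

On it, all queried intervals lie in $[0,L]$, and $X([0,L])\subset Q(x_0,L^2)$. Intervals of generation $k_*$ have $\overline\xi_I-\underline\xi_I=O(L2^{-2j})$, so for large $j$ they are not bisected.

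Fix a sweep in the first $j$ rounds, with parameters $(l,u,\eta)$, and a generation $k<k_*$. Put $h=2^{-k}$ and $r=L\sqrt h$. If $r>1$, this generation has at most $L^3$ intervals. Otherwise $r=2^{-n/2}$ for an integer $0\le n\le k$, and every $D_I$ has diameter at most $r$.

By symmetry between the two barriers, it suffices to count the bisected intervals $I=[ih,(i+1)h]$ with $i\ge1$ and $\overline\xi_I\ge u+\eta$. Write $x=X(ih)$ and $F=\{\xi\ge u+\eta\}$. Note that $b\in\{u,u+\eta\}$.

*Pointwise queries.* Take $\Gamma=F$. Earlier intervals were accepted, so $ih<\tau_\Gamma$. There is $y\in D_I$ with $\xi(y)\ge u+\eta-2Hr^s$, and we apply Lemma 2 to $(y,r)$.

In the steep case, $F\cap Q(x,2r)$ contains a cube of radius $r/4$. For the set $V$ of all $x$ with this property, Lemma 1(ii) gives $\mu\lesssim1$.

In the flat case, $[\underline\xi_I,\overline\xi_I]$ has length at most $30Hr^s$, and it contains $u$, $u+\eta$ and $\xi(x)$. Thus $\eta\le30Hr^s$ and $|\xi(x)-b|\le30Hr^s$. By (5), the set $V$ of such $x$ in $Q(x_0,L^2)$ has volume $\lesssim r^s$. Lemma 1(i) gives

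$$\mu\lesssim1+r^{2s/d-2}\lesssim\eta^{-(2/s-2/d)}=\eta^{-1/\gamma_{\rm pt}}.$$

*Extremal queries.* We now use the larger closed set

$$\Gamma=\{z:\operatorname{dist}(z,\{\xi<u\})\ge3\operatorname{dist}(z,F)\}\supset F.$$

If $I'$ is accepted and $z\in X(I')$, then $Q(z,\varepsilon_{I'})\subset D_{I'}\subset Q(z,3\varepsilon_{I'})$. The cube $D_{I'}$ misses $F$ and meets $\{\xi<u\}$, so $z\notin\Gamma$. Hence again $ih<\tau_\Gamma$.

We have $\xi(x)<u+\eta\le\xi_n^+(x)$, and $\xi_n^+-\xi$ is uniformly bounded. Therefore $x$ belongs to one of $O(j)$ sets

$$V_\lambda=\{x\in Q(x_0,L^2):\lambda\le\xi_n^+(x)-u<2\lambda\},\qquad\lambda=\eta,2\eta,4\eta,\dots.$$

On $V_\lambda$ we have $|\xi_n^+-b|\le2\lambda$, so $\operatorname{vol}(V_\lambda)\lesssim\lambda$ by (5).

For $x\in V_\lambda$, choose $y\in Q(x,r)$ with $\xi(y)\ge u+\lambda$, so that $y\in F$. Apply Lemma 2 at $y$ with radius $r'=\min\{r,(\lambda/(14H))^{1/s}\}$. In the steep case, $F\cap Q(y,r')$ contains a cube of radius $r'/4$. In the flat case, $\xi>u$ on $Q(y,r')$, and so $Q(y,r'/4)\subset\Gamma$. Both parts of Lemma 1 now apply to $V_\lambda$, giving

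$$\mu\lesssim1+\min\big\{(r\lambda^{-1/s})^\kappa,\ \lambda^{2/d}r^{-2}\big\}.\tag{7}$$

If $d\ge3$, bound the minimum by the geometric mean with weights $2/d$ and $(d-2)/d$. The powers of $r$ cancel, leaving

$$\mu\lesssim1+\lambda^{-\frac{2(d-2)}d\left(\frac1s-\frac1d\right)}\lesssim\eta^{-1/\gamma_{\rm ext}}.$$

If $d=2$, taking $\kappa=\delta$ in (7) gives $\mu\lesssim1$.

*Conclusion.* For either kind of query, we have bounded the bisections by $O(j^3)$ counts of the type in Lemma 1, each with $\mu\lesssim2^{j/\gamma}$. Each count exceeds $L\mu$ with probability at most $q!L^{-q}$, and we take $q>2/\delta$. Finally, a sweep makes at most $L$ queries plus two for each bisection. □

**Remark 1** The bivariate example of Hodgson et al. (2022) is Brownian motion with $\xi(x)=\min(x_1,x_2)$. Here every pair with $a<\xi(x_0)<b$ is good. Condition (5) holds because $\xi_n^\pm=\xi\pm2^{-n/2}$ and $\nu_\xi$ has a bounded density. Condition (4) holds because shifting both levels amounts to moving $x_0$, and $p$ is harmonic in $x_0$. With extremal queries, $N$ therefore has finite moments of all orders.

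### 3.3 Exact MLS

At stage $i$ of MLS, apply Algorithm 2 with levels $(a,z_i)$ to the path of each particle. Let $T$ be the end of the last unit interval examined so far on that path. The copies of a successful particle share its path and cubes on $[0,T]$, and continue independently from $X(T)$. This is the delayed splitting of Hodgson et al. (2022).

**Corollary 1** *For almost every choice of levels, this procedure satisfies $\mathbb E\hat p=p(a,b)$, and its total cost has finite moments of all orders below $\gamma$.*

**Proof** For almost every choice, all the pairs $(a,z_i)$ are good. Let the unsuccessful particles split too, fictitiously, so that the family tree is deterministic and finite. Each $T$ is a stopping time for the sequence of unit segments in (A3). Every lineage therefore has the law of $X$ together with its cubes. It passes all stages exactly when $\tau_b^+<\tau_a^-$, which proves unbiasedness. The total cost is at most a fixed finite sum of variables to which Proposition 1 applies. □

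When $\gamma\le1$ we can use random truncation, as in Rhee and Glynn (2015).

**Corollary 2** *Let $1<q<\infty$ and $\gamma>1-1/q$. At almost every choice of levels, there is a non-negative unbiased estimator of $p(a,b)$ with finite $q$th moment and finite expected cost.*

**Proof** Let $Y_0\in[0,1]$ and $N$ be the output and cost of Algorithm 2, or of exact MLS. Draw an independent budget $S$ with $\mathbb P(S\ge n)=n^{-1/q}$ for $n\ge1$, and abandon the run if it is exhausted. Return $Y=Y_0N^{1/q}\mathbb 1\{N\le S\}$. Then $\mathbb EY=p(a,b)$. Both $\mathbb EY^q$ and $\mathbb E(N\wedge S)$ are at most $C\,\mathbb EN^{1-1/q}<\infty$. □

In particular, pointwise values of a Lipschitz reaction co-ordinate give finite variance at finite expected cost in every dimension.

## 4 Illustrations of Optimality

Throughout this section $d\ge3$, and $X$ is Brownian motion started at $x_0=-9e_1$. We fix $s\in(0,2]$ and one kind of query.

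### 4.1 A Terraced Reaction Co-ordinate

The construction has two ingredients. Nested terraces, in the manner of Whitney's counterexample, place a plateau just below every level. Each plateau then carries a lattice of spikes which obstructs large cubes, but which a Brownian path is unlikely to hit. Such lattices are familiar from the crushed ice problem (Rauch and Taylor 1975); compare also the examples of Binder and Braverman (2012).

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ which equals $1$ on $Q(0,1/2)$ and vanishes outside the interior of $Q(0,1)$. A *bump* of height $t$ on $Q(y,r)$ is the function $t\varphi((x-y)/r)$. Put

$$\eta_k=((k+1)!)^{-d},\qquad\rho_k=16^{-k}\eta_k^{1/d},\qquad w_k=(k^2\eta_k)^{1/s}.$$

Note that $\eta_{k+1}=\eta_k^{1+o(1)}$, and that any factor $C^{\pm k}$ is $\eta_k^{o(1)}$. Define

$$\ell_k=\begin{cases}\lfloor k^{-1}(\rho_k/w_k)^{(d-2)/d}\rfloor&\text{for extremal queries,}\\ \lfloor k^{-1}\rho_k/w_k\rfloor&\text{for pointwise queries.}\end{cases}$$

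In both cases

$$\ell_k^2=\eta_k^{-1/\gamma+o(1)}.\tag{8}$$

Choose $k_0\ge1$ such that $\ell_k\ge k+2$ and $w_k\le\rho_k/(4\ell_k)$ for all $k\ge k_0$.

A *block* of generation $k$ is a cube $Q(c,8\rho_k)$ together with a *base* $\beta$. The only block of generation $0$ is $Q(0,8)$, with base $0$. In its local co-ordinates $(x-c)/\rho_k$, each block has three parts.

1. The *array* $Q(0,1)$ is cut into $(k+2)^d$ equal cubic cells. These are numbered $i=0,1,\dots$ so that the first co-ordinates of their centres are non-decreasing. Cell $i$ carries a bump of height $i\eta_{k+1}$, called a *terrace*. The concentric cube of half its radius is a block of generation $k+1$, with base $\beta+i\eta_{k+1}$.
2. The *gate* $Q(-3e_1,1)$ carries nothing.
3. The *field* $Q(-3e_1+5e_2,1)$ is cut, if $k\ge k_0$, into $\ell_k^d$ equal cubic *plots*. For extremal queries only, every vertex of a plot carries a *spike*. This is a bump of height $\eta_k$ whose radius, in the original co-ordinates, is $w_k$.

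A plot may also carry a *mound*, which is a bump of height $\eta_k$ on the concentric cube of half its radius. The concentric cube of a quarter of its radius is the *core* of the plot. A mound has its full height on the core.

For any set $\omega$ of plots, let $\xi_\omega$ be the sum of $2\varphi(x/20)-2$, all terraces, all spikes, and the mounds of the plots in $\omega$.

The bumps of generation $k\ge k_0$ lie on cubes with disjoint interiors, and have heights at most $\eta_k$ and radii at least $w_k$. The derivatives of order $i=0,1,2$ of their sum are thus bounded by $C\eta_kw_k^{-i}$. By interpolation this sum satisfies (2) with constant $C\eta_kw_k^{-s}=Ck^{-2}$, which also bounds its gradient if $s>1$. Hence $\xi_\omega\in\mathcal C^s$, with $H$ independent of $\omega$. Since $\xi_\omega=-2$ outside $Q(0,20)$, (A2) holds with $J=(-2,2)$.

Induction on the partial sums shows that $\beta\le\xi_\omega\le\beta+\eta_k$ on a block of generation $k$. Moreover $\xi_\omega=\beta$ on the block outside its array, spikes and mounds. The intervals $(\beta,\beta+\eta_k]$ of generation $k$ partition $(0,1]$. Each $b\in(0,1]$ therefore determines a nested sequence of blocks $\mathcal B_k$ with bases $\beta_k<b\le\beta_k+\eta_k$.

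### 4.2 Paths which Nearly Cross

Fix $a\in(-1,0)$ and $b\in(0,1]$. Let $W_k$ be the event that $\tau_a^-<\tau_b^+$, and that $X$ visits at least $c_0\ell_k^2$ cores in the field of $\mathcal B_k$ before $\tau_a^-$.

**Lemma 3** *There is $c_0>0$ such that $\mathbb P(W_k)\ge\eta_k^{1+o(1)}$, uniformly over the sets $\omega$ which contain no plot of generation $k$.*

**Proof** Let $\Omega=\{a<\xi_\omega<b\}$, and let $y_n$ be the centre of the gate of $\mathcal B_n$.

*Reaching and leaving the gate.* Let $\psi\ge0$ be harmonic on $\Omega\setminus\{x_0\}$. We claim that

$$\psi(y_{n+1})\ge c\,\psi(y_n)/(n+2).\tag{9}$$

Use the local co-ordinates of $\mathcal B_n$. Let $z$ be the centre of $\mathcal B_{n+1}$, and $t=1/(n+2)$ the radius of its cell. The box

$$\{-5<x_1<z_1-t,\ \ |x_i|<3\text{ for }i\ge2\}$$

avoids the spikes and mounds of generation $n$. It meets only cells with smaller numbers, on which $\xi_\omega\le\beta_{n+1}<b$. It therefore lies in $\Omega$.

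The segment from $y_n$ to $o=z-(1+t)e_1$ stays at distance at least $1$ from the complement of the box. Harnack's inequality gives $\psi(o)\ge c\psi(y_n)$. Its explicit form in the Euclidean unit ball about $o$ then gives $\psi(z-2te_1)\ge2^{1-d}t\,\psi(o)$.

In the local co-ordinates of $\mathcal B_{n+1}$, the segment from $z-2te_1$ to $y_{n+1}$ runs from $-32e_1$ to $-3e_1$. Its unit neighbourhood lies in the union of the box and the cell, and avoids the array, spikes and mounds of $\mathcal B_{n+1}$. It thus lies in $\Omega$, and Harnack's inequality completes the proof of (9).

It follows that $\psi(y_k)\ge\eta_k^{1/d+o(1)}\psi(y_0)$. Apply this to the Green function $G_\Omega(x_0,\cdot)$ and to $f(x)=\mathbb P_x(\tau_a^-<\tau_b^+)$. Both are bounded below at $y_0$, uniformly in $\omega$. Indeed, $\xi_\omega=0$ on $Q(0,10)\setminus Q(0,1)$, and $\xi_\omega\le0$ everywhere outside $Q(0,1)$.

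On the boundary of the gate of $\mathcal B_k$ we have $G_\Omega(\cdot,y_k)\le C\rho_k^{2-d}$. Consequently

$$\mathbb P(X\text{ reaches this gate before leaving }\Omega)\ge c\rho_k^{d-2}G_\Omega(x_0,y_k)\ge\eta_k^{(d-1)/d+o(1)}.\tag{10}$$

The interior of $Q(y_k,2\rho_k)$ lies in $\Omega$, so Harnack's inequality also gives

$$f\ge\eta_k^{1/d+o(1)}\quad\text{throughout the gate.}\tag{11}$$

*Visiting the field.* Now use the local co-ordinates of $\mathcal B_k$, and start $X$ at any point of the gate. The box

$$U=(-5,-1)\times(-2,7)\times(-2,2)^{d-2}$$

contains the gate and the field, and $\xi_\omega=\beta_k$ on $U$ outside the spikes. Let $\zeta$ be the first return to the gate after hitting the field. Let $\mathcal R$ be the event that $\zeta$ precedes the exit from $U$, and let $M$ be the number of cores visited before $\zeta$.

Consider the cube of radius $3/2$ concentric with the field. Its Green function is bounded below on pairs of points of the field. From any such point, a given core is therefore hit before this cube is left with probability at least $c\ell_k^{2-d}$. The journeys within $U$ from the gate to the field, and back, have probabilities bounded below. Summing over the cores gives $\mathbb E[M\mathbb 1_{\mathcal R}]\ge c\ell_k^2$.

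From any starting point, the expected number of cores ever hit is at most

$$C\sum_{z\in\mathbb Z^d,\ \|z\|\le\ell_k}(1+\|z\|)^{2-d}\le C\ell_k^2.$$

Ordering pairs of cores by their hitting times gives $\mathbb EM^2\le C\ell_k^4$.

If spikes are present, the probability of ever hitting one in this field is at most $C\ell_k^d(w_k/\rho_k)^{d-2}\le Ck^{-d}$. Let $\mathcal R'$ be the part of $\mathcal R$ on which none is hit before $\zeta$. By the Cauchy–Schwarz inequality, $\mathbb E[M\mathbb 1_{\mathcal R'}]\ge c\ell_k^2/2$ for large $k$. The Paley–Zygmund inequality then gives $\mathbb P(\mathcal R',M\ge c_0\ell_k^2)\ge c_0$ for some $c_0>0$.

On $\mathcal R'$ the path stays in $\Omega$ until $\zeta$. The strong Markov property combines this estimate with (10) and (11) to prove the lemma. □

### 4.3 Lower Bounds

Before declaring that $A$ was reached first, Algorithm 2 covers $X([0,\tau_a^-])$ by cubes disjoint from $B$. So does the two-sided procedure of Hodgson et al. (2022). On $\{\tau_a^-<\tau_b^+\}$, let $N^*$ be the smallest size of any such cover, and put $N^*=0$ otherwise.

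**Proposition 2** *Take $\xi=\xi_\emptyset$ in the construction for extremal queries. For every $a\in(-1,0)$ and every $b\in(0,1]$,*

$$\mathbb P(N^*>n)\ge n^{-\gamma_{\rm ext}-o(1)}.$$

**Proof** A cube which meets a plot, and is at least as large as it, contains one of its vertices. In the field of $\mathcal B_k$, every vertex has $\xi=\beta_k+\eta_k\ge b$. A cube disjoint from $B$ therefore meets at most $2^d$ of these plots, and so $N^*\ge2^{-d}c_0\ell_k^2$ on $W_k$. The result follows from Lemma 3, (8) and $\eta_{k+1}=\eta_k^{1+o(1)}$. □

Thus $\gamma_{\rm ext}$ could not be improved even if the whole path were known in advance. One might still hope to do better without deciding any crossing, for example by a Bernoulli factory or a debiasing scheme. The next result shows that the thresholds for finite expected cost apply to all such methods.

By an *estimator* we mean any measurable randomised algorithm which is given $(a,b)$, learns about $\xi$ only through queries, and returns a real number $Y$. It may know $s$ and $H$, and all its other computation is free. The proof adapts the sensitivity bound for decision trees (see O'Donnell 2014, Chap. 8).

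**Proposition 3** *Let $1<q\le\infty$ and $\gamma<1-1/q$. For every estimator there is $\xi\in\mathcal C^s$, satisfying (A2), such that at almost every $(a,b)\in(-1,0)\times(0,1]$ at least one of the following fails:*

$$\mathbb EY=p(a,b),\qquad\|Y\|_{L^q}<\infty,\qquad\mathbb E[\text{cost}]<\infty.$$

The case $q=\infty$ includes every exact sampler of the crossing indicator.

**Proof** We choose $\omega$ at random. For $k\ge k_0$, let $S_k$ contain each plot of generation $k$ with probability $\theta_k=k/\ell_k^2$, and let $\iota_k$ be a fair coin. All these choices are independent. Let $\omega$ be the union of those $S_k$ with $\iota_k=1$. Write $\mathbf P$ for the law of these choices, and $p_\omega$ for the target probability under $\xi_\omega$.

Fix $(a,b)$ and $\Lambda\in\mathbb N$. Let $\mathcal S$ be the set of $\omega$ for which the estimator is unbiased, with $\|Y\|_{L^q}\le\Lambda$ and expected cost at most $\Lambda$. It suffices to prove that $\mathbf P(\mathcal S)=0$, since a union over $\Lambda$ and Fubini's theorem then give the result. Suppose that $\mathbf P(\mathcal S)>0$.

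For a given $k$, let $\omega^0$ and $\omega^1$ be obtained by forcing $\iota_k=0$ and $\iota_k=1$. The law of each is at most twice that of $\omega$. Approximating $\mathcal S$ by sets which depend on finitely many generations, we obtain

$$\mathbf P(\omega^0\in\mathcal S,\ \omega^1\in\mathcal S)\longrightarrow\mathbf P(\mathcal S)\quad\text{as }k\to\infty.\tag{12}$$

*The mounds change the target.* Adding mounds enlarges $B$ and leaves $A$ unchanged. Define $W_k$ using $\xi_{\omega^0}$. A path in $W_k$ changes its outcome if it visits the core of a plot of $S_k$ in $\mathcal B_k$ before $\tau_a^-$. Since $S_k$ is independent of $\omega^0$, the expected fraction of $W_k$ on which this fails is at most $(1-\theta_k)^{c_0\ell_k^2}\le e^{-c_0k}$. By Markov's inequality and Lemma 3, with $\mathbf P$-probability tending to one,

$$p_{\omega^1}-p_{\omega^0}\ge\tfrac12\mathbb P(W_k)\ge\eta_k^{1+o(1)}.\tag{13}$$

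*The mounds are seldom detected.* For any query, there are at most $2^d$ plots of generation $k$ whose mounds can affect the answer. This is clear for a pointwise query, and for a cube smaller than a plot. Any other cube contains the tip of a spike in each plot that it meets, so the mounds do not change its maximum. It also contains a boundary point of the cube of each mound that it meets, so they do not change its minimum.

Run the estimator on $\xi_{\omega^0}$ and $\xi_{\omega^1}$ with the same internal randomness. Let $\pi$ be the probability, over that randomness, that some answer differs. The first run is independent of $S_k$. Given $\omega^0\in\mathcal S$, the expectation of $\pi$ is therefore at most $2^d\Lambda\theta_k$. Outside an event of $\mathbf P$-probability at most $1/k$,

$$\omega^0\in\mathcal S\quad\Longrightarrow\quad\pi\le2^d\Lambda k\theta_k.\tag{14}$$

By (12), for every large $k$ there are $\omega^0,\omega^1\in\mathcal S$ satisfying (13) and (14). The two outputs agree unless some answer differs. Unbiasedness, Hölder's inequality and (8) give

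$$\eta_k^{1+o(1)}\le p_{\omega^1}-p_{\omega^0}\le2\Lambda\pi^{1-1/q}\le\eta_k^{(1-1/q)/\gamma+o(1)}.$$

This is impossible, because $(1-1/q)/\gamma>1$. □

Solving $\gamma=1$ and $\gamma=1/2$ in (1) gives Table 1. For Lipschitz reaction co-ordinates, $\gamma_{\rm ext}=d^2/(2(d-1)(d-2))$, which equals $25/24$ when $d=5$ and $9/10$ when $d=6$.

## 5 Discussion

We have determined how much regularity of the reaction co-ordinate is needed for exact splitting to have finite expected cost at almost all levels. The results also measure the value of computing extrema, which multiplies the exponent by $d/(d-2)$. For Lipschitz reaction co-ordinates in dimensions $3$, $4$ and $5$, this makes the difference between finite and infinite expected cost. Given a Lipschitz gradient with a known constant, extrema are unnecessary in every dimension.

Our upper bounds count queries and requests to the $\varepsilon$-strong simulator, but not the arithmetic inside it. They hold at good levels, with constants which depend on the levels and need not be integrable over them. They do not describe how the cost grows as the event becomes rarer. A prescribed pair of levels can be treated by checking (4) and (5), as in Remark 1.

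We have not settled the borderline cases $\gamma=1-1/q$, or the optimality of $\gamma_{\rm pt}$ in the plane. The tail exponent for $2<s<d$ also remains open. In that range the expected cost is finite, although Sard's theorem can still fail.
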